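\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Preference preserving weighted scoring rules and their power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weighted scoring rule is preference preserving if a density forecast which is preferred on each of two disjoint regions of interest is also preferred on their union. The censored likelihood rule, which gives optimal tests, lacks this property. We determine which rules have it and how much power it costs. We consider localizing, strictly locally proper rules with finite expected scores, defined for all measurable regions of an atomless sample space and for a sufficiently rich class of positive densities. No continuity is assumed. Such a rule is preference preserving if and only if it is equivalent to a separable Bregman score integrated over the region. For testing one forecast against another from i.i.d.\ observations on a region of probability $a$, the best Pitman efficiency relative to the censored likelihood rule that these rules can guarantee is $4(1-a)/(2-a)^2$. Only the penalized weighted likelihood rule guarantees it for every null density. For error exponents at fixed pairs of forecasts which give the region probability at most $a$, the best guarantee is $1-a^2$, and the same rule attains it.
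\end{abstract}

\section{Introduction}

Probabilistic forecasts are commonly ranked by proper scoring rules (Gneiting and Raftery, 2007). When only part of the sample space matters, such as the large losses of a portfolio, one uses a weighted scoring rule. In practice the comparison is then repeated for several regions. A reader of the results will expect that a forecast which is better for moderate losses and better for large losses is also better for losses as a whole.

Weighted rules which remain proper were proposed by Diks et al.\ (2011) and by Gneiting and Ranjan (2011). Pelenis (2014) introduced the requirement of {\sl preference preservation}, which expresses the expectation just described, together with the penalized weighted likelihood (PWL) rule, which meets it. Holzmann and Klar (2016, 2017) gave a construction principle that covers both the PWL rule and the censored likelihood (CSL) rule of Diks et al.\ (2011). They proved that the CSL rule yields optimal tests on a region of interest, and observed in simulations that the PWL rule also does well. Later, Allen et al.\ (2023) studied weighted kernel scores, and de Punder et al.\ (2026) extended censoring to general strictly proper rules and proved a localized Neyman--Pearson lemma.

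The optimal rule, however, is not preference preserving. This raises the question which rules are, and how much power is lost by insisting on them. Linearity in the weight function is a known sufficient condition. We are not aware of a converse, or of a bound on the loss of power.

Our first result is the converse. Consider a localizing, strictly locally proper rule with finite expected scores, defined for all measurable regions of an atomless space and for a class of positive densities satisfying condition (P) below. If it is preference preserving, then after rescaling it is additive in the region, and it is a separable Bregman score. In particular, the PWL rule is, up to equivalence, the only preference preserving rule which the construction of Holzmann and Klar can produce.

Our second result gives the exact cost in their i.i.d.\ testing problem. On a region of probability $a$, every preference preserving rule has Pitman efficiency at most $4(1-a)/(2-a)^2$ against some local alternatives. The PWL rule never does worse, and every inequivalent preference preserving rule sometimes does. For error exponents at fixed alternatives the sharp constant is $1-a^2$. For tail regions, the cost of preference preservation is therefore of second order in $a$.

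Several ideas that we use come from elsewhere. Deriving additivity from a unanimity condition goes back to Harsanyi (1955), and the use of three non-collinear points to make the weights consistent is familiar from Dhillon (1998) and Gilboa and Schmeidler (2003). Separable Bregman scores appear in Gr\"unwald and Dawid (2004), and Csisz\'ar (1991) derived the corresponding divergences from axioms for projection rules. Representing locally determined operators by superposition is a classical topic (Appell and Zabrejko, 1990). In density estimation, the PWL and CSL rules correspond to the local likelihoods of Hjort and Jones (1996) and of Copas (1995).

Section \ref{sec:rules} contains the characterization and Section \ref{sec:tests} the results on testing. Section \ref{sec:num} evaluates the bounds, and Section \ref{sec:disc} discusses their scope. All proofs are collected in Section \ref{sec:proofs}.

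\section{Preference preserving scoring rules}\label{sec:rules}

Let $(\cX,\mathcal F,\mu)$ be an atomless $\sigma$-finite measure space, for example $\R^d$ with Lebesgue measure. Sets and functions which agree $\mu$-a.e.\ are identified. We write $\cA$ for the family of measurable sets $A$ such that neither $A$ nor $A^c$ is null. Let $\cP$ be a nonempty class of strictly positive probability densities, and let $\cC=\{cp: c>0,\ p\in\cP\}$. Capital letters denote the corresponding distributions. We assume throughout:
\begin{itemize}
\item[(P)] If $u,v\in\cC$, then every measurable function between $\min(u,v)$ and $\max(u,v)$ is in $\cC$.
\end{itemize}
On $\R$, one may take all densities $p$ with finite second moment for which $\log p(x)/(1+x^2)$ is bounded. This class contains the normal densities and the $t$-densities with more than two degrees of freedom.

The class $\cW$ of weight functions is either $\cW_{ind}$, the indicators of all non-null measurable sets, or $\cW_{all}$, all nonzero measurable functions $w:\cX\to[0,1]$. A {\sl weighted scoring rule} is a map $S:\cP\times\cX\times\cW\to\R$, regarded as a loss. We require the expected scores
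\[ S(p,q;w)=\int S(p,x;w)\,q(x)\,d\mu(x),\qquad p,q\in\cP,\ w\in\cW,\]
to exist and to be finite. As in Holzmann and Klar (2016), $S$ is {\sl localizing} if $S(p,\cdot\,;w)$ depends on $p$ only through its restriction to $\{w>0\}$. A localizing rule is {\sl strictly locally proper} if $S(p,q;w)\ge S(q,q;w)$, with equality only if $p=q$ on $\{w>0\}$. Two rules are {\sl equivalent} if
\[ S'(p,x;w)=c(w)\,S(p,x;w)+b(x;w)\]
with $c(w)>0$ and $b$ not depending on $p$.

We use the following form of Pelenis' property. The rule $S$ is {\sl preference preserving} if, whenever $w,v,w+v\in\cW$ and $p,h,q\in\cP$,
\begin{equation}\label{eq:pp}
\begin{split}
& S(p,q;w)\le S(h,q;w)\quad\text{and}\quad S(p,q;v)\le S(h,q;v)\\
&\qquad\Longrightarrow\quad S(p,q;w+v)\le S(h,q;w+v).
\end{split}
\end{equation}
For $\cW_{ind}$ this concerns two disjoint regions and their union. We also consider a condition which looks much weaker. The rule {\sl ignores agreement} if, for disjoint non-null sets $A,B$ and all $p,h,q\in\cP$ with $p=h$ on $B$,
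\begin{equation}\label{eq:ia}
S(p,q;1_A)\le S(h,q;1_A)\quad\Longrightarrow\quad S(p,q;1_{A\cup B})\le S(h,q;1_{A\cup B}).
\end{equation}
That is, a ranking is not changed by adding a set on which the two forecasts are identical.

\begin{example*}
The CSL and PWL rules are
\begin{align*}
S^{CSL}(p,x;w)&=-w(x)\log p(x)-\big(1-w(x)\big)\log\Big(1-\int wp\Big),\\
S^{PWL}(p,x;w)&=-w(x)\log p(x)-w(x)+\int wp .
\end{align*}
The second is linear in $w$, and so satisfies (\ref{eq:pp}). The first does not satisfy it. Let $q,p,h$ have the same conditional densities on each of the disjoint sets $A$, $B$, $(A\cup B)^c$. Let them give these sets the probabilities $(0.4,0.4,0.2)$, $(0.49,0.49,0.02)$ and $(0.6,0.2,0.2)$, respectively. Under $q$, the expected CSL scores exceed that of $q$ by the following amounts.
\begin{center}
\begin{tabular}{c|ccc}
region & $A$ & $B$ & $A\cup B$\\ \hline
forecast $p$ & 0.016 & 0.016 & 0.298\\
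forecast $h$ & 0.081 & 0.105 & 0.115
\end{tabular}
\end{center}
Thus $p$ wins on $A$ and on $B$, and loses on $A\cup B$. \hfill$\diamond$
\end{example*}

A {\sl generator} is a jointly measurable function $f:\cX\times(0,\infty)\to\R$ which is strictly increasing in its second argument and satisfies $\int|f(x,p(x))|\,q(x)\,d\mu(x)<\infty$ for all $p,q\in\cP$. Fix $p_*\in\cP$, put $\gamma(x,t)=t f(x,t)-\int_{p_*(x)}^t f(x,s)\,ds$, and define the {\sl weighted separable Bregman score}
\begin{equation}\label{eq:bregman}
S^f(p,x;w)=-w(x)\,f\big(x,p(x)\big)+\int w(y)\,\gamma\big(y,p(y)\big)\,d\mu(y).
\end{equation}
The integral is finite because $|\int_{p_*}^{p}f(\cdot,s)\,ds|\le |p-p_*|\,(|f(\cdot,p)|+|f(\cdot,p_*)|)$. Moreover,
\begin{equation}\label{eq:div}
S^f(p,q;w)-S^f(q,q;w)=\int w\,\delta(p,q)\,d\mu,\qquad \delta(p,q)=\int_{p}^{q}\big(f(\cdot,s)-f(\cdot,p)\big)\,ds,
\end{equation}
and $\delta(p,q)>0$ wherever $p\ne q$. Hence $S^f$ is localizing, strictly locally proper and linear in $w$. The generator $\log t$ gives the PWL rule, up to equivalence. For square integrable densities, $2t$ gives the weighted quadratic score $-2w(x)p(x)+\int wp^2$.

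\begin{theorem}\label{th:ind}
Let $S$ be localizing and strictly locally proper, with $\cW=\cW_{ind}$. The following are equivalent.
\begin{enumerate}
\item $S$ is preference preserving.
\item $S$ ignores agreement.
\item $S$ is equivalent to $S^f$ for some generator $f$.
\end{enumerate}
\end{theorem}

Conditions 1 and 2 refer only to rankings. No continuity or measurability of $S$ in the forecast or in the region is assumed, and $f$ may have jumps. For general weight functions no further freedom appears.

\begin{theorem}\label{th:all}
Let $S$ be localizing and strictly locally proper, with $\cW=\cW_{all}$. Then $S$ is preference preserving if and only if it is equivalent to $S^f$ for some generator $f$.
\end{theorem}

Theorems 1 and 2 of Holzmann and Klar (2016) build strictly locally proper rules from a score for the conditional density $p_A=p\,1_A/P(A)$ and a score for the probability $P(A)$. For indicator weights the resulting rules have the form
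\begin{equation}\label{eq:hk}
S(p,x;1_A)=1_A(x)\,S_A(p_A,x)+\mathbf s_A\big(P(A),1_A(x)\big).
\end{equation}

\begin{corollary}\label{cor:hk}
Let $S$ be as in Theorem \ref{th:ind} or Theorem \ref{th:all}, and of the form (\ref{eq:hk}) for every $A\in\cA$. Then $S$ is preference preserving if and only if it is equivalent to $S^{PWL}$.
\end{corollary}

\section{Consequences for hypothesis testing}\label{sec:tests}

In this section we also assume that $\int q\,|\log p|\,d\mu<\infty$ for all $p,q\in\cP$, so that the two likelihood rules have finite expected scores. All rules are localizing and strictly locally proper, with $\cW=\cW_{ind}$. Fix $A\in\cA$ and a level $\alpha\in(0,1)$. Given $p_0,p_1\in\cP$ and i.i.d.\ observations $x_1,\dots,x_n$ with density $p$, Holzmann and Klar (2016) consider
\[ H_0:\ p\,1_A=p_0\,1_A\qquad\text{vs.}\qquad H_1:\ p\,1_A=p_1\,1_A .\]
The test associated with $S$ rejects for large values of
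\begin{equation}\label{eq:T}
T=\sum_{k=1}^n\big(S(p_0,x_k;1_A)-S(p_1,x_k;1_A)\big),
\end{equation}
and is randomized at the critical value so that its size is exactly $\alpha$. By their Theorem 4, its power $\beta_n(S;p_0,p_1)$ is constant on $H_1$ and is largest for $S=S^{CSL}$.

We begin with local alternatives. Call $p_{1,n}\in\cP$ a {\sl local sequence} at $p_0$, of size $\sigma\in(0,\infty)$, if $p_{1,n}/p_0\to1$ uniformly on $A$ and
\[ n\,\Big(\int_A\frac{(p_{1,n}-p_0)^2}{p_0}\,d\mu+\frac{(P_{1,n}(A)-P_0(A))^2}{1-P_0(A)}\Big)\to\sigma^2 .\]
Along such a sequence, the power of the CSL test tends to $\Phi(\sigma-z_\alpha)$, where $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. A limiting power of $\Phi(\sigma\sqrt{\kappa}-z_\alpha)$ thus corresponds to Pitman efficiency $\kappa$. Put
\[ \kappa(a)=\frac{4(1-a)}{(2-a)^2}=1-\Big(\frac a{2-a}\Big)^2 .\]

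\begin{theorem}\label{th:pitman}
Let $0<a<1$, and let $S$ be preference preserving.
\begin{enumerate}
\item For every $p_0\in\cP$ with $P_0(A)=a$ and every local sequence at $p_0$ of size $\sigma$,
\[ \liminf_{n\to\infty}\beta_n(S^{PWL};p_0,p_{1,n})\ \ge\ \Phi\big(\sigma\sqrt{\kappa(a)}-z_\alpha\big).\]
\item For every $p_0\in\cP$ with $P_0(A)=a$ there is a local sequence at $p_0$, of some size $\sigma$, with
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\beta_n(S;p_0,p_{1,n})\ \le\ \Phi\big(\sigma\sqrt{\kappa(a)}-z_\alpha\big).
\end{equation}
\item If $S(\cdot,\cdot\,;1_A)$ is not equivalent to $S^{PWL}(\cdot,\cdot\,;1_A)$, then (\ref{eq:upper}) holds with strict inequality for some $p_0\in\cP$ with $P_0(A)=a$ and some local sequence at $p_0$.
\end{enumerate}
\end{theorem}

The alternatives in part 2 are simple. The two forecasts differ by a constant factor on a subset $B\subset A$ of probability $a/2$, and agree on $A\setminus B$. An observation in $A\setminus B$ is then neutral, whereas an observation outside $A$ carries evidence. A rule which ignores agreement has to treat the two alike.

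For fixed alternatives we compare the rates at which the errors of the second kind vanish. By Stein's lemma, $-n^{-1}\log\big(1-\beta_n(S^{CSL};p_0,p_1)\big)$ tends to
\[ \KL_A(p_0,p_1)=\int_A p_0\log\frac{p_0}{p_1}\,d\mu+P_0(A^c)\log\frac{P_0(A^c)}{P_1(A^c)} .\]

\begin{theorem}\label{th:stein}
Let $0<a<1$.
\begin{enumerate}
\item For all $p_0,p_1\in\cP$ with $P_0(A),P_1(A)\le a$,
\[ \liminf_{n\to\infty}\ -\frac1n\log\big(1-\beta_n(S^{PWL};p_0,p_1)\big)\ \ge\ (1-a^2)\,\KL_A(p_0,p_1).\]
\item For every preference preserving $S$ and every $\eta>0$ there are $p_0,p_1\in\cP$ with $P_0(A),P_1(A)\le a$ and $\KL_A(p_0,p_1)>0$ such that
\[ \limsup_{n\to\infty}\ -\frac1n\log\big(1-\beta_n(S;p_0,p_1)\big)\ \le\ (1-a^2+\eta)\,\KL_A(p_0,p_1).\]
\end{enumerate}
\end{theorem}

\section{Numerical illustration}\label{sec:num}

The table evaluates the two constants. Its second row, $1/\kappa(a)-1=a^2/(4(1-a))$, is the largest asymptotic proportion of additional observations that the PWL test needs to match the CSL test against local alternatives.

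\begin{center}
\begin{tabular}{l|ccccc}\hline
probability $a$ of the region & 0.05 & 0.12 & 0.30 & 0.50 & 0.90\\ \hline
Pitman efficiency $\kappa(a)$ & 0.9993 & 0.9959 & 0.9689 & 0.8889 & 0.3306\\
additional observations & 0.07\% & 0.41\% & 3.2\% & 12.5\% & 202.5\%\\
ratio of exponents $1-a^2$ & 0.9975 & 0.9856 & 0.9100 & 0.7500 & 0.1900\\ \hline
\end{tabular}
\end{center}

The values $0.12$, $0.30$ and $0.50$ are proportions of loss regions in the financial application of Holzmann and Klar (2016). The cost is negligible for tail regions, but it can be substantial for regions which carry most of the mass. This is in line with their Scenario A1, where the forecasts agree on much of a large region and the PWL rule rejects less often than the CSL rule.

\section{Discussion and conclusions}\label{sec:disc}

In our setting, linearity in the weight function is, up to equivalence, the only way to obtain preference preservation. Among the resulting rules the PWL rule has an optimality property of its own: it is the unique maximin choice against local alternatives. An analyst who reports results for several tail regions can use it to obtain consistent rankings at a small and explicit cost.

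The characterization relies on the rule being localizing and defined for all measurable regions. It does not cover the threshold-weighted CRPS, which is not localizing in general, or the incremental CRPS of Pelenis (2014), which is not defined for all regions. Nor does it cover the weighted Hyv\"arinen score of Holzmann and Klar (2016), which needs smooth weights and densities. The results on power concern independent observations, with one forecast correct on the region. They do not address Diebold--Mariano tests between two misspecified forecasts. We make no claim of uniqueness in Theorem \ref{th:stein}.

\section{Proofs}\label{sec:proofs}

Dividing all densities by $p_*$ and replacing $\mu$ by $P_*$ changes neither the form of (\ref{eq:bregman}) nor the tests. We may therefore assume that $\mu$ is a probability measure and that $p_*=1$. By (P), the cone $\cC$ is convex and contains the positive constants. It is closed under pasting along measurable sets, and under multiplication by functions bounded away from $0$ and $\infty$. In particular, if $A\in\cA$, $u\in\cC$ and $\int_Au<1$, then $u|_A$ extends to a member of $\cP$ which is constant on $A^c$. We use this without further mention. We also fix a partition $\cX=\cX_1\cup\cX_2$ into sets of measure $1/2$.

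Throughout, $S$ is localizing and strictly locally proper. Write
\[ D_A(p,h)=S(p,\cdot\,;1_A)-S(h,\cdot\,;1_A),\qquad \langle D,q\rangle=\int Dq\,d\mu .\]
Then $D_A(p,h)$ depends only on $p|_A$ and $h|_A$, and
\begin{equation}\label{eq:sign}
\langle D_A(p,h),p\rangle<0<\langle D_A(p,h),h\rangle\qquad\text{if } p|_A\ne h|_A .
\end{equation}
The values $\langle D,q\rangle$, $q\in\cP$, determine $D$, since the span of $\cP$ contains all bounded functions.

\begin{lemma}\label{lem:const}
For $A\in\cA$ and $p,h\in\cP$, the function $D_A(p,h)$ is constant on $A^c$.
\end{lemma}

\begin{proof}
Let $r,r'$ be probability densities on $A^c$ which are bounded away from $0$ and $\infty$ there. For $0\le t\le1$ put $p_t=(1-t)h+tp$ and $q_t=p_t1_A+P_t(A^c)\,r$, and define $q_t'$ in the same way from $r'$. For $s<t$ let $\Delta=D_A(p_t,p_s)=D_A(q_t,q_s)$. Propriety gives $\langle\Delta,q_t\rangle\le0\le\langle\Delta,q_s\rangle$, and therefore
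\[ 0\le\langle\Delta,q_s\rangle\le(t-s)\,\langle\Delta,q_0-q_1\rangle .\]
The same holds with primes. Subtracting, and writing $m=\min(P_0(A^c),P_1(A^c))>0$, we get
\[ m\,|\langle\Delta,r-r'\rangle|\le(t-s)\,\langle\Delta,\,q_0-q_1+q_0'-q_1'\rangle .\]
Sum this over the intervals $[s,t]$ of the grid of mesh $1/N$. The functions $\Delta$ add up to $D_A(p,h)$, so that
\[ m\,|\langle D_A(p,h),r-r'\rangle|\le N^{-1}\langle D_A(p,h),\,q_0-q_1+q_0'-q_1'\rangle .\]
Letting $N\to\infty$ shows that $\langle D_A(p,h),r\rangle$ does not depend on $r$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:prop}
Suppose that $S$ ignores agreement. Let $A\subset C$ be non-null sets, and let $\mathcal Q\subset\cP$ consist of densities which coincide on $C\setminus A$. Then there is $\lambda>0$ such that $D_C(p,h)=\lambda D_A(p,h)$ for all $p,h\in\mathcal Q$.
\end{lemma}

\begin{proof}
We may assume that $C\setminus A$ is not null, and identify members of $\mathcal Q$ which agree on $A$. For distinct $p,h\in\mathcal Q$ consider the affine functions $l_A(q)=\langle D_A(p,h),q\rangle$ and $l_C(q)=\langle D_C(p,h),q\rangle$ on $\cP$. By (\ref{eq:ia}), applied to $(p,h)$ and to $(h,p)$, the function $l_C$ vanishes wherever $l_A$ does. Put $\lambda(p,h)=l_C(p)/l_A(p)$, which is positive by (\ref{eq:sign}). If $l_A(q)>0$, then $l_A$ vanishes at a mixture of $q$ and $p$, which gives $l_C(q)=\lambda(p,h)\,l_A(q)$. This applies in particular to $q=h$. If $l_A(q)<0$, we mix $q$ with $h$ and obtain the same identity. Hence $D_C(p,h)=\lambda(p,h)D_A(p,h)$.

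If $p,g,h\in\mathcal Q$ are distinct, then $D_A(p,g)$ and $D_A(g,h)$ are linearly independent. Otherwise the three score functions would lie on a line, and one of them, say that of $g$, would be a convex combination of the other two. Then $p$ or $h$ would score at least as well as $g$ under $g$, contrary to (\ref{eq:sign}). The identity $D_C(p,h)=D_C(p,g)+D_C(g,h)$ now gives $\lambda(p,g)=\lambda(g,h)=\lambda(p,h)$. So $\lambda$ is constant.
\end{proof}

\begin{lemma}\label{lem:add}
Suppose that $S$ ignores agreement. After multiplying each $S(\cdot,\cdot\,;1_A)$ by a suitable positive constant, the following hold.
\begin{enumerate}
\item $D_{A\cup B}=D_A+D_B$ for disjoint $A,B\in\cA$ with $A\cup B\in\cA$.
\item $D_\cX(p,h)=D_A(p,h)$ if $A\in\cA$ and $p=h$ on $A^c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A,B$ be as in 1, and put $C=A\cup B$. By Lemma \ref{lem:prop} there are positive numbers $\lambda(p|_B)$ and $\nu(p|_A)$ such that $D_C(p,h)=\lambda(p|_B)D_A(p,h)$ if $p=h$ on $B$, and $D_C(p,h)=\nu(p|_A)D_B(p,h)$ if $p=h$ on $A$. Suppose that $h<p$ on $C$. We can pass from $p$ to $h$ within $\cP$ by changing the density first on $A$ and then on $B$, or in the other order. Thus
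\[ D_C(p,h)=\lambda(p|_B)D_A(p,h)+\nu(h|_A)D_B(p,h)=\lambda(h|_B)D_A(p,h)+\nu(p|_A)D_B(p,h).\]
By (\ref{eq:sign}), neither $D_A(p,h)$ nor $D_B(p,h)$ is constant. By Lemma \ref{lem:const} they are constant on $A^c$ and on $B^c$, respectively. These two sets cover $\cX$ and have non-null intersection, so the two functions are linearly independent. Hence $\lambda(p|_B)=\lambda(h|_B)$ and $\nu(p|_A)=\nu(h|_A)$. Any two densities in $\cP$ lie above a common $h\in\cP$ on $C$. Therefore $\lambda$ and $\nu$ are constants, which we denote by $\lambda_{A,C}$ and $\lambda_{B,C}$, and for all pairs of forecasts
\[ D_C=\lambda_{A,C}\,D_A+\lambda_{B,C}\,D_B .\]
Put also $\lambda_{A,A}=1$.

For $A\in\cA$ and $p\in\cP$, Lemma \ref{lem:prop} gives $c(A,p)>0$ such that $D_\cX(g,h)=c(A,p)D_A(g,h)$ whenever $g=h=p$ on $A^c$. This number is unique because $\mu$ is atomless, and it depends on $p$ only through $p|_{A^c}$. If $A\subset C\in\cA$, then
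\[ c(A,p)=c(C,p)\,\lambda_{A,C}.\]
Taking $C=N^c$, we see that $c(A,p)=c(A,h)$ as soon as $p=h$ on some non-null set $N\subset A^c$. For arbitrary $p,h$, some $g\in\cP$ agrees with $p$ on one small subset of $A^c$ and with $h$ on another. So $c(A,p)=c(A)$ does not depend on $p$. Multiplying $S(\cdot,\cdot\,;1_A)$ by $c(A)$ makes all the constants $c(A)$ and $\lambda_{A,C}$ equal to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ind}]
Statement 3 implies 1 by linearity. Statement 1 implies 2 because forecasts which agree on $B$ are tied on $B$. Now assume 2, and normalize $S$ as in Lemma \ref{lem:add}.

{\sl Step 1: two local operators.} By Lemma \ref{lem:const}, for $A\in\cA$ we can write $D_A(p,1)=-1_AF_A(p)+k_A(p)$, with a function $F_A(p)$ on $A$ and a number $k_A(p)$. Evaluating the identity in Lemma \ref{lem:add}, 1, on $(A\cup B)^c$ gives $k_{A\cup B}=k_A+k_B$. Evaluating it on $A$ then gives $F_{A\cup B}=F_A$ on $A$. So the $F_A(p)$ are restrictions of a single function $F(p)$ on $\cX$, and $F(p)\,q$ is integrable for every $q\in\cP$. The operator $F$ is {\sl local}, that is, $F(p)=F(h)$ a.e.\ on $\{p=h\}$. Propriety reads
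\[ \int_A\big(F(p)-F(h)\big)h\,d\mu\ \le\ k_A(p)-k_A(h)\ \le\ \int_A\big(F(p)-F(h)\big)p\,d\mu .\]
For $h=1$ this yields $|k_A(p)|\le\int_A|F(p)|(1+p)\,d\mu$. Hence the finitely additive set function $A\mapsto k_A(p)$ is an absolutely continuous signed measure on each of $\cX_1$ and $\cX_2$. So $k_A(p)=\int_AG(p)\,d\mu$ for all $A\in\cA$, with an integrable function $G(p)$. We have $F(1)=G(1)=0$ and
\begin{equation}\label{eq:FG}
\big(F(p)-F(h)\big)h\ \le\ G(p)-G(h)\ \le\ \big(F(p)-F(h)\big)p\qquad\text{a.e.}
\end{equation}
Thus $F(p)\ge F(h)$ a.e.\ on $\{p>h\}$. This inequality is strict, since equality on a set $A\in\cA$ inside $\{p>h\}$ would give $D_A(p,h)=0$.

{\sl Step 2: construction of $f$.} Let $u:\cX\to(0,\infty)$ be measurable. Then $\cX$ splits into countably many sets on each of which $u$ agrees with a member of $\cP$. By locality, this extends $F$ unambiguously to all such $u$. The extension is local and strictly increasing in the above sense.

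Choose versions of the functions $F(s)$, for positive rational constants $s$, which are strictly increasing in $s$ at every $x$. With $s$ running through the rationals, put
\[ f_-(x,t)=\sup_{s<t}F(s)(x),\qquad f_+(x,t)=\inf_{s>t}F(s)(x).\]
These functions are jointly measurable, and $f_-(\cdot,u)\le F(u)\le f_+(\cdot,u)$ a.e.\ for every $u$. For rational $r$ let $t_r(x)=\inf\{t:f_+(x,t)>r\}$ if this lies in $(0,\infty)$, and let $t_r(x)=1$ otherwise. The $t_r$ are measurable. If $f_-(x,t)<f_+(x,t)$, then $t=t_r(x)$ for every rational $r$ strictly between these two values.

Choose versions of $F(t_r)$ which lie between $f_-(\cdot,t_r)$ and $f_+(\cdot,t_r)$ everywhere, and enumerate the rationals. Set $f(x,t)=F(t_r)(x)$ for the first $r$ with $t_r(x)=t$, and $f(x,t)=f_+(x,t)$ if there is no such $r$. Then $f$ is jointly measurable. It is strictly increasing in $t$, because $f_-\le f\le f_+$. For every $u$ we have $F(u)=f(\cdot,u)$ a.e.: on $\bigcup_r\{u=t_r\}$ this follows from locality, and elsewhere from $f_-(\cdot,u)=f_+(\cdot,u)$. So $f$ is a generator.

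{\sl Step 3: identification of $G$.} Since $f$ is increasing, (\ref{eq:FG}) also holds with $\gamma(\cdot,p)-\gamma(\cdot,h)$ in the middle. Hence $R(p)=G(p)-\gamma(\cdot,p)$ satisfies $R(1)=0$ and
\[ |R(p)-R(h)|\le\big(F(p)-F(h)\big)(p-h).\]
Summing over $N$ equal steps of the segment from $1$ to $p$ gives $|R(p)|\le F(p)(p-1)/N$. So $R(p)=0$, and $S$ and $S^f$ have the same score differences for every $A\in\cA$.

By Lemma \ref{lem:add}, 2, they also have the same score differences for the region $\cX$, provided that the two forecasts agree on a non-null set. Any $p,h$ are linked by a density which agrees with each of them on a non-null set, so this proviso can be dropped.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:all}]
Only necessity needs proof. We normalize generators by $f(\cdot,1)=0$, and say that $f$ and $f'$ agree on $A$ if $f(\cdot,p)=f'(\cdot,p)$ a.e.\ on $A$ for every $p\in\cP$. In that case their functions $\delta$ in (\ref{eq:div}) agree on $A$ as well. If $S^f$ and $S^{f'}$ are equivalent for a weight $1_A$ with $A\in\cA$, then $f$ agrees on $A$ with a positive multiple of $f'$. This is seen by comparing the score differences on $A$ and on $A^c$.

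{\sl Step 1: a common scale.} If $w>0$ everywhere, then Theorem \ref{th:ind} applies to the rule $1_A\mapsto S(\cdot,\cdot\,;w1_A)$ and provides a generator for $w$. Let $f$ be a generator for $w=1$, and let $\delta$ be as in (\ref{eq:div}). For arbitrary $w$ and $B\in\cA$, let $w_B$ equal $w$ on $B\cap\{w>0\}$ and $1$ elsewhere. Scale its generator $f_{w,B}$ so that it agrees with $f$ on $B^c$. If $B'\subset B$, then $w_{B'}=w_B$ on $B'\cup B^c$. So $f_{w,B'}$ and $f_{w,B}$ are proportional on this set, and by the scaling they agree there.

Put $f_w=f_{w,\cX_i}$ on $\cX_i\cap\{w>0\}$ and $f_w=0$ on $\{w=0\}$. Then $f_w$ agrees with $f_{w,B}$ on $B\cap\{w>0\}$ for every $B\in\cA$. In particular, on $B$ it depends only on $w|_B$, and $f_{1_A}$ agrees with $1_Af$. Let $\delta_w$ be formed from $f_w$ as in (\ref{eq:div}), and put $\delta_0=0$. Then, for some $c(w)>0$,
\begin{equation}\label{eq:divw}
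S(p,q;w)-S(q,q;w)=c(w)\int\delta_w(p,q)\,d\mu,\qquad p,q\in\cP .
\end{equation}
If $A=\{w>0\}\in\cA$, this follows from $w=w_A1_A$. If $w>0$ everywhere, its generator agrees with a multiple of $f_w$ on each $B\in\cA$. The multiple is the same for overlapping sets, and hence for all sets.

{\sl Step 2: additivity.} Fix $p,q\in\cP$ and weights $w,v$ with $w+v\le1$. Suppose that $\delta_{w+v}(p,q)-\delta_w(p,q)-\delta_v(p,q)$ is nonzero and of one sign on a non-null set $B$. We may shrink $B$ so that $\mu(B)$, $P(B)$ and $Q(B)$ are less than $1/2$. Take disjoint non-null sets $N_1,N_2\subset B^c$ of total measure less than $1/2$. Shrinking $B$ further, and using that $\mu$ is atomless, we find $N_i'\subset N_i$ with
\[ \int_{N_1'}\delta(\tfrac12,1)\,d\mu=\int_B\delta_w(p,q)\,d\mu,\qquad \int_{N_2'}\delta(\tfrac12,1)\,d\mu=\int_B\delta_v(p,q)\,d\mu .\]
Choose $p',h',q'\in\cP$ such that $(p',h',q')$ equals $(p,q,q)$ on $B$, equals $(1,\frac12,1)$ on $N_1'\cup N_2'$, and equals $(1,1,1)$ on the rest of $N_1\cup N_2$. By (\ref{eq:divw}), the forecasts $p'$ and $h'$ are tied under $q'$ for each of the weights $w1_B+1_{N_1}$ and $v1_B+1_{N_2}$. By (\ref{eq:pp}) they are tied for the sum of these weights. This means $\int_B\delta_{w+v}(p,q)=\int_B\delta_w(p,q)+\int_B\delta_v(p,q)$, a contradiction.

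Thus $w\mapsto\delta_w(p,q)$ is additive and nonnegative, hence increasing, and $\delta_{1_A}=1_A\delta$. It follows that $\delta_w=w\delta$ for simple $w$ with rational values, and then for all $w$ by approximation from above and below. By (\ref{eq:divw}), the score differences of $S(\cdot,\cdot\,;w)$ and of $c(w)S^f(\cdot,\cdot\,;w)$ have the same expectations under all $q\in\cP$, and so they are equal.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hk}]
Let $S$ be preference preserving with generator $f$, and let $A\in\cA$. Take $p\in\cP$ with $P(A)=1/2$, and let $h=\lambda p$ on $A$, where $0<\lambda<1$. By (\ref{eq:hk}), $D_A(h,p)$ is constant on $A$ and on $A^c$, with values which do not depend on $p$. Hence $f(\cdot,\lambda p)-f(\cdot,p)$ equals a constant $r(\lambda)<0$ on $A$. On any sufficiently small subset of $A$ we can choose $p$ equal to a given $t>0$. So $f(\cdot,\lambda t)-f(\cdot,t)=r(\lambda)$ a.e.\ on $A$ for each $t$. This gives $r(\lambda\lambda')=r(\lambda)+r(\lambda')$, and since $r<0$ we get $r(\lambda)=c\log\lambda$ with $c>0$. Using rational $t$ and then monotonicity, we obtain
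\begin{equation}\label{eq:log}
f(x,t)=f(x,1)+c\log t\qquad\text{for a.e. }x\in A\text{ and all }t>0 .
\end{equation}
The constant $c$ is the same for overlapping sets, so (\ref{eq:log}) holds on $\cX$, and $S$ is equivalent to $S^{PWL}$. The converse is clear.
\end{proof}

For part 3 of Theorem \ref{th:pitman} we need two different local slopes of a generator which need not be differentiable. Write $\tilde f(x,s)=f(x,e^s)$.

\begin{lemma}\label{lem:slopes}
Let $f$ be a generator and $A\in\cA$, and suppose that (\ref{eq:log}) holds for no $c>0$. Then there are disjoint non-null sets $B_1,B_2\subset A$, a bounded measurable function $\theta$, a sign $\iota\in\{-1,1\}$, and constants $M_1>M_2>0$ and $\varepsilon_0>0$, such that for $0<\varepsilon<\varepsilon_0$ the quantity
\[ \big|\tilde f\big(x,\theta(x)+\iota\varepsilon\big)-\tilde f\big(x,\theta(x)\big)\big| \]
is at least $M_1\varepsilon$ on $B_1$ and at most $M_2\varepsilon$ on $B_2$.
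\end{lemma}

\begin{proof}
The chord slopes of $\tilde f(x,\cdot)$ over intervals with rational endpoints are positive, and by assumption they are not all a.e.\ equal to one constant. So there are $M_1>M_2>0$, such intervals $I_1,I_2$, and non-null sets $B_1,B_2\subset A$ with the following property: the slope over $I_1$ exceeds $M_1$ on $B_1$, and the slope over $I_2$ is below $M_2$ on $B_2$. As $\mu$ is atomless, the two sets can be taken disjoint. For $x\in B_i$ let $\Gamma(s)=\tilde f(x,s)-M_is$, and let $L$ be the mean of the values of $\Gamma$ at the endpoints of $I_i$. Note that $\Gamma(s-)\le\Gamma(s)\le\Gamma(s+)$. For this reason the suprema below can be taken over rational $s$, and are measurable in $x$.

On $B_1$ let $\theta=\sup\{s\in I_1:\Gamma(s)<L\}$. If $\Gamma(\theta)\le L$, then $\theta$ is not the right endpoint of $I_1$, and $\Gamma(\theta+\varepsilon)\ge L\ge\Gamma(\theta)$ for small $\varepsilon$. This is the required bound with $\iota=1$. If $\Gamma(\theta)>L$, then $\Gamma(\theta-)\le L$, so $\tilde f(x,\cdot)$ jumps at $\theta$ from the left. Then the bound holds for small $\varepsilon$ with $\iota=-1$. Shrink $B_1$ so that one of these cases applies throughout. This fixes $\iota$.

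On $B_2$, if $\iota=1$, let $\theta=\sup\{s\in I_2:\Gamma(s)>L\}$. This is not the right endpoint of $I_2$, and $\Gamma(\theta)\ge L\ge\Gamma(\theta+\varepsilon)$ for small $\varepsilon$, as required. If $\iota=-1$, apply the same argument to $-\tilde f(x,-s)$. Finally, shrink both sets so that a single $\varepsilon_0$ works.
\end{proof}

From now on $E_0$ denotes expectation under $p_0$. If $S$ is equivalent to $S^f$, then the statistic (\ref{eq:T}) is an increasing affine function of
\begin{equation}\label{eq:Tf}
\sum_{k=1}^n1_A(x_k)\Big(f\big(x_k,p_1(x_k)\big)-f\big(x_k,p_0(x_k)\big)\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:pitman}]
Ad 1. Put $\xi_n=1_A\,(p_{1,n}/p_0-1)$, $V_n=E_0\xi_n^2$ and $m_n=E_0\xi_n$. Then $\rho_n=m_n^2/V_n$ lies in $[0,a]$ by the Cauchy--Schwarz inequality, and $nV_n\big(1+\rho_n/(1-a)\big)\to\sigma^2$. The PWL test is based on the summands $\log(1+\xi_n)$, which tend to zero uniformly. Their variance is $V_n(1-\rho_n)(1+o(1))$ under both hypotheses, and their means under the two hypotheses differ by $E_0\,\xi_n\log(1+\xi_n)=V_n(1+o(1))$. By the Lindeberg theorem, the power is
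\[ \Phi\Big(\sqrt{nV_n/(1-\rho_n)}-z_\alpha\Big)+o(1),\qquad \frac{nV_n}{1-\rho_n}=\frac{\sigma^2\,(1-a)}{(1-\rho_n)(1-a+\rho_n)}+o(1).\]
The claim follows from $(1-\rho_n)(1-a+\rho_n)\le(1-a/2)^2$. The same argument with $\xi_n-1_{A^c}\,m_n/(1-a)$ in place of $\xi_n$ gives the limit $\Phi(\sigma-z_\alpha)$ for the CSL test.

Ad 2. By Theorem \ref{th:ind} we may use (\ref{eq:Tf}). Choose $B\subset A$ with $P_0(B)=b=a/2$, and a sign $\iota$. Let $p_{1,n}=e^{\iota/\sqrt n}p_0$ on $B$ and $p_{1,n}=p_0$ on $A\setminus B$. This is a local sequence with $\sigma^2=b+b^2/(1-a)$, and
\[ \tau^2:=\frac b{1-b}=\sigma^2\kappa(a).\]
The summands in (\ref{eq:Tf}) vanish outside $B$. So the power $\beta_n$ of the resulting test $\phi_n$ equals its power against the density which agrees with $p_{1,n}$ on $B$ and is proportional to $p_0$ on $B^c$.

Let $L_n$ be the likelihood ratio of the sample for this density against $p_0$, and let $N_n$ be the number of observations in $B$. Then $\log L_n$ is an affine function of $Z_n=\iota(N_n-nb)/\sqrt{nb(1-b)}$, with slope tending to $\tau$ and intercept tending to $-\tau^2/2$. Put $k=\exp(\tau z_\alpha-\tau^2/2)$ and $\psi_n=1\{L_n>k\}$. By the normal approximation to the binomial distribution, $E_0\psi_n\to\alpha$ and $E_0\psi_nL_n\to\Phi(\tau-z_\alpha)$. As in the Neyman--Pearson lemma,
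\begin{equation}\label{eq:np}
0\le E_0\,|\psi_n-\phi_n|\,|L_n-k|=E_0(\psi_n-\phi_n)(L_n-k)=\Phi(\tau-z_\alpha)-\beta_n+o(1).
\end{equation}
This proves (\ref{eq:upper}).

Ad 3. By assumption (\ref{eq:log}) fails, so Lemma \ref{lem:slopes} applies. After shrinking $B_1$ and $B_2$, we can choose $p_0\in\cP$ with $P_0(A)=a$ and $p_0=e^\theta$ on $B_1\cup B_2$, and a set $B$ with $B_1\cup B_2\subset B\subset A$ and $P_0(B)=a/2$. Use the sequence from part 2, with the sign $\iota$ from the lemma. Suppose that $\beta_n\to\Phi(\tau-z_\alpha)$ along a subsequence, to which we now restrict attention. Since $L_n$ has a continuous limit law, (\ref{eq:np}) gives $E_0|\psi_n-\phi_n|\to0$.

We derive a contradiction by modifying a sample from $p_0$. Choose $u>0$ with $u(M_1-M_2)>M_2$, and put $\pi=P_0(B_2)$. Independently for each observation in $B_2$, replace it with probability $u/\sqrt n$ by a draw from $P_0(\cdot\,|B_1)$, replace it with probability $1/\sqrt n$ by a draw from $P_0(\cdot\,|B^c)$, and keep it otherwise. The new observations are i.i.d., with a density relative to $P_0$ which is uniformly $1+O(n^{-1/2})$. The likelihood ratio of the new sample therefore has a bounded second moment under $p_0$. Writing $E'$ for expectation under its law, the Cauchy--Schwarz inequality gives
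\begin{equation}\label{eq:contig}
E'|\psi_n-\phi_n|\to0 .
\end{equation}
The statistic (\ref{eq:Tf}) equals $\iota U$, where $U$ is the sum of the absolute values of its summands. For large $n$, a replacement of the first kind raises $U$ by at least $(M_1-M_2)/\sqrt n$, and one of the second kind lowers it by at most $M_2/\sqrt n$. The numbers of these replacements, divided by $\sqrt n$, converge in probability to $u\pi$ and $\pi$. So the modification raises $U$ with probability tending to one, and
\[ \liminf\ \iota\,(E'\phi_n-\alpha)\ge0 .\]
On the other hand, a new observation lies in $B$ with probability $b-\pi/\sqrt n$. Hence
\[ E'\psi_n\to\Phi\Big(-z_\alpha-\frac{\iota\,\pi}{\sqrt{b(1-b)}}\Big),\qquad\text{so that}\qquad\lim\ \iota\,(E'\psi_n-\alpha)<0 .\]
This contradicts (\ref{eq:contig}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stein}]
Ad 1. Put $a_j=P_j(A)$ and $\ell=1_A\log(p_1/p_0)$. The PWL test rejects if $\sum_k\ell(x_k)>c_n$, and $c_n/n\to E_0\ell$ by the law of large numbers. Since $\int e^{-\ell}p_1\,d\mu=1+a_0-a_1$, Markov's inequality gives $1-\beta_n\le e^{c_n}(1+a_0-a_1)^n$. So the lower limit in question is at least
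\[ -E_0\ell-\log(1+a_0-a_1)=\KL_A(p_0,p_1)-R(a_1),\]
where $R(s)=(1-a_0)\log\frac{1-a_0}{1-s}+\log(1+a_0-s)$. Let $J(s)=a_0\log\frac{a_0}s+(1-a_0)\log\frac{1-a_0}{1-s}$. Then $R(a_0)=J(a_0)=0$, and
\[ J'(s)=\frac{s-a_0}{s(1-s)},\qquad R'(s)=\frac{a_0\,s}{1+a_0-s}\,J'(s).\]
The factor $a_0s/(1+a_0-s)$ increases in $a_0$ and in $s$, so it is at most $a^2$ for $a_0,s\le a$. Integrating from $a_0$ to $a_1$ gives $R(a_1)\le a^2J(a_1)$. Finally, $J(a_1)\le\KL_A(p_0,p_1)$ by Jensen's inequality.

Ad 2. Let $f$ be a generator of $S$. Fix $K>1$, and fix $s_0$ with $e^{s_0}\mu(A)\ge4$. Let $m(x)>0$ be the chord slope of $\tilde f(x,\cdot)$ over $[s_0,s_0+K]$, and let $M$ be a median of $m$ under $\mu(\cdot\,|A)$. Choose disjoint subsets $C_0\subset\{m\ge M\}$ and $B_0\subset\{m\le M\}$ of $A$, each of measure $\mu(A)/4$. Let $\varepsilon=K/N$ for a large integer $N$. For $x\in B_0$ there is a first point $\theta(x)$ among $s_0,s_0+\varepsilon,\dots,s_0+K-\varepsilon$ with $\tilde f(x,\theta(x)+\varepsilon)-\tilde f(x,\theta(x))\le M\varepsilon$.

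Put $\pi=a^2\varepsilon^2/K^2$ and $b=a-\pi-\varepsilon^3$. By the choice of $s_0$, there are $C\subset C_0$ and $B\subset B_0$ with $\int_Ce^{s_0+K}d\mu=\pi$ and $\int_Be^{\theta+\varepsilon}d\mu=b$. Define $p_0,p_1,q\in\cP$ on these two sets by
\[
\begin{array}{llll}
p_1=e^{s_0},& p_0=e^{s_0+K},& q=(1+K)\,p_0&\text{on }C,\\[2pt]
p_1=e^{\theta},& p_0=e^{\theta+\varepsilon},& q=(1-a\varepsilon)\,p_0&\text{on }B.
\end{array}
\]
On the rest of $A$ let all three equal the same constant, with total mass $\varepsilon^3$. On $A^c$ let each of them be constant. Then $P_1(A)<P_0(A)=a$.

The test rejects for small values of $\sum_kd(x_k)$, where $d=1_A\big(f(\cdot,p_0)-f(\cdot,p_1)\big)$. We have $d\ge MK$ on $C$, $d\le M\varepsilon$ on $B$, and $d=0$ elsewhere. Hence
\[ \int d\,(q-p_0)\,d\mu\ \ge\ K\pi\cdot MK-a\varepsilon b\cdot M\varepsilon=M\varepsilon^2a\,(a-b)>0 .\]
By the law of large numbers, the probability $y_n$ that the test accepts under $q$ tends to one. The data processing inequality for the Kullback--Leibler divergence $\KL$ gives $n\,\KL(q,p_1)\ge-y_n\log(1-\beta_n)-\log2$. So the upper limit in question is at most $\KL(q,p_1)$.

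It remains to expand the divergences as $\varepsilon\to0$ with $K$ fixed. We use the nonnegative integrand $u\log(u/v)-u+v$, which equals $(u-v)^2/(2v)$ to leading order when $u/v\to1$. We have
\[ P_0(A^c)=1-a,\qquad P_1(A^c)=1-a+a\varepsilon+O(\varepsilon^2),\qquad Q(A^c)=1-a+a^2\varepsilon+O(\varepsilon^2).\]
Keeping only the contributions of $B$ and $A^c$, we get
\[ \KL_A(p_0,p_1)\ \ge\ \frac{a\varepsilon^2}2+\frac{a^2\varepsilon^2}{2(1-a)}+O(\varepsilon^3)=\frac{a\varepsilon^2}{2(1-a)}+O(\varepsilon^3).\]
Up to $O(\varepsilon^3)$, the contributions of $B$ and $A^c$ to $\KL(q,p_1)$ are $a(1-a)^2\varepsilon^2/2$ and $a^2(1-a)\varepsilon^2/2$, with sum $a(1-a)\varepsilon^2/2$. The contribution of $C$ is at most
\[ (1+K)\,\pi\,\big(K+\log(1+K)\big)=a^2\varepsilon^2\omega_K,\qquad\omega_K=\Big(1+\frac1K\Big)\Big(1+\frac{\log(1+K)}K\Big),\]
and the rest of $A$ contributes nothing. Therefore
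\[ \limsup_{\varepsilon\to0}\ \frac{\KL(q,p_1)}{\KL_A(p_0,p_1)}\ \le\ (1-a)^2+2a(1-a)\,\omega_K .\]
The right side tends to $1-a^2$ as $K\to\infty$, which completes the proof.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Allen, S., Ginsbourger, D. and Ziegel, J. (2023). Evaluating forecasts for high-impact events using transformed kernel scores. {\sl SIAM/ASA J. Uncertain. Quantif.} 11, 906--940.
\item Appell, J. and Zabrejko, P. P. (1990). {\sl Nonlinear Superposition Operators.} Cambridge University Press.
\item Copas, J. B. (1995). Local likelihood based on kernel censoring. {\sl J. Roy. Statist. Soc. B} 57, 221--235.
\item Csisz\'ar, I. (1991). Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. {\sl Ann. Statist.} 19, 2032--2066.
\item de Punder, R. F. A., Diks, C. G. H., Laeven, R. J. A. and van Dijk, D. J. C. (2026). Localizing strictly proper scoring rules. {\sl J. Amer. Statist. Assoc.} Also Tinbergen Institute Discussion Paper 23-084/III.
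\item Dhillon, A. (1998). Extended Pareto rules and relative utilitarianism. {\sl Soc. Choice Welf.} 15, 521--542.
\item Diks, C., Panchenko, V. and van Dijk, D. (2011). Likelihood-based scoring rules for comparing density forecasts in tails. {\sl J. Econometrics} 163, 215--230.
\item Gilboa, I. and Schmeidler, D. (2003). Inductive inference: an axiomatic approach. {\sl Econometrica} 71, 1--26.
\item Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. {\sl J. Amer. Statist. Assoc.} 102, 359--378.
\item Gneiting, T. and Ranjan, R. (2011). Comparing density forecasts using threshold- and quantile-weighted scoring rules. {\sl J. Bus. Econom. Statist.} 29, 411--422.
\item Gr\"unwald, P. D. and Dawid, A. P. (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. {\sl Ann. Statist.} 32, 1367--1433.
\item Harsanyi, J. C. (1955). Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. {\sl J. Polit. Econ.} 63, 309--321.
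\item Hjort, N. L. and Jones, M. C. (1996). Locally parametric nonparametric density estimation. {\sl Ann. Statist.} 24, 1619--1647.
\item Holzmann, H. and Klar, B. (2016). Weighted scoring rules and hypothesis testing. arXiv:1611.07345.
\item Holzmann, H. and Klar, B. (2017). Focusing on regions of interest in forecast evaluation. {\sl Ann. Appl. Stat.} 11, 2404--2431.
\item Pelenis, J. (2014). Weighted scoring rules for comparison of density forecasts on subsets of interest. Working paper.
\end{list}

\end{document}
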